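# Combinatorial Bandits with Many Objectives: The Size of the Pareto Front and the Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what happens to the combinatorial multi-objective bandit (COMO-MAB) when the number $D$ of objectives grows. We consider $N$ arms with independent Gaussian means, a set $\mathcal A$ of actions with $L=o(N)$ arms each, and $D\sim\delta\ln|\mathcal A|$. For $\delta<1$, the super Pareto front has $|\mathcal A|^{1-\kappa+o(1)}$ members, where $\kappa=1-\delta+\delta\ln\delta$. There are then three sharp thresholds. Almost every action becomes optimal at $\delta=1$, and every action at $\delta=2/\ln2$. Only at $\delta=4$ does a typical action maximize some weighted sum of the objectives. For $\delta<1$, we give a fair learner whose total Pareto regret over an infinite horizon is $\sqrt L\,(N/L)^{\kappa+o(1)}$ with high probability. No learner, fair or not, has a smaller exponent. The results cover multi-user channel allocation and the recommendation of bundles.

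## 1. Introduction

In a combinatorial bandit, a learner repeatedly selects a set of arms, observes their rewards and collects their sum (Gai et al., 2012). In a multi-objective bandit, rewards are vectors, and the learner is charged for its distance from the Pareto front (Drugan & Nowé, 2013). Öner et al. (2018) joined the two models in COMO-MAB. Their algorithm draws uniformly from an estimate of the *super Pareto front* (SPF) and has Pareto regret $O(NL^3\log T)$.

The number of objectives enters that bound only through a logarithm and through the gaps. However, adding objectives also enlarges the front. In their experiment with two objectives, 9 of 108 actions are optimal, and with enough objectives all of them would be. How many objectives does this take, and how much learning is needed before that point?

The difficulty is dependence. Exponentially many action vectors are built from only $N$ arm vectors, so an action competes both with unrelated actions and with its own modifications. Moreover, a competitor that loses in a single objective does not dominate, so approximate comparisons are insufficient.

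We answer the question for random instances by showing that one scalar *score* essentially decides optimality. Every action with a score below a critical level is dominated. Among the actions above that level, only an exponentially small fraction is dominated. This gives the size of the SPF (Theorem 1).

The score also determines the regret (Theorem 2). A learner can find an action of high score after inspecting a vanishing fraction of the arms. Small modifications of that action remain optimal, so it can explore all other arms without further regret. The number of rounds needed to reach the front is

$$
\big(|\mathcal A|/|\text{SPF}|\big)^{(1+o(1))/L}.
$$

## 2. Related Work

The regret bounds of Gai et al. (2012), Kveton et al. (2015) and Öner et al. (2018) hold for every instance and are linear in the number of arms. Recent work compares multi-objective with single-objective learning (Guan & Xu, 2026), bounds Bayesian Pareto regret (Elahi et al., 2026), and studies balanced play of the front (M. Xu, 2026). Ann & Oh (2026) observe that several objectives can supply exploration in linear bandits. Subsampling is a standard device when many arms are good (Berry et al., 1997; Zhu & Nowak, 2020). Applied to whole actions, it would need about $|\mathcal A|/|\text{SPF}|$ trials here. We know of no earlier sharp regret exponent for a growing number of objectives.

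The Pareto front of $n$ *independent* points is well understood (Barndorff-Nielsen & Sobel, 1966; Hwang, 2004). A typical point becomes optimal at $D\sim\ln n$ (Jacobovic & Zuk, 2022), and all points do so at $D\sim2\log_2n$ (see Ilienko & Jin, 2026). This is the case $L=1$, and the constants in Theorem 1(i)–(iii) originate there. Our contribution is that they persist for combinatorial sets, however large $L$ is. Earlier bounds for such sets are aimed at fixed $D$ (Moitra & O'Donnell, 2011; Goyal & Rademacher, 2011; Brunsch & Röglin, 2012). The upper bounds contain a factor $N^{2(D-1)}$, which exceeds $|\mathcal A|$ in our range.

We adapt several known techniques. Truncated second moments are used for sparse regression codes by Venkataramanan & Tatikonda (2017). Boosting a weak second moment bound by concentration is due to Frieze (1990). Lemma 3 is a version of an estimate of Talagrand (1999) for the perceptron; see also C. Xu (2021). The width calculation in Theorem 1(iv) follows Chandrasekaran et al. (2012).

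## 3. Problem Description

There are $N$ arms with mean vectors $\mu_i\in\mathbb R^D$. Each action $a\in\mathcal A$ is a set of exactly $L$ arms, with mean $\mu_a=\sum_{i\in a}\mu_i$. We write $x\succ x'$, and say that $x$ dominates $x'$, if $x$ is strictly larger in every coordinate.

**Definition 1 (SPF and regret; Öner et al., 2018).** The SPF is $\mathcal O^*=\{a:\text{no }b\in\mathcal A\text{ has }\mu_b\succ\mu_a\}$. The gap of an action and the Pareto regret are

$$
\Delta_a=\max_{b\in\mathcal A}\min_{j}\big(\mu_b^{(j)}-\mu_a^{(j)}\big),\qquad \mathrm{Reg}(T)=\sum_{t\le T}\Delta_{a(t)}.
$$

A run is *fair* if each action of $\mathcal O^*$ has limiting frequency $1/|\mathcal O^*|$. An action is *supported* if it maximizes $\langle w,\mu_a\rangle$ for some nonzero $w\ge0$. By the minimax theorem, an action is unsupported exactly when a mixture of actions dominates it.

We take the entries $\mu_i^{(j)}$ to be independent standard Gaussians, and consider a sequence of problems with

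$$
B:=N/L\to\infty,\qquad \Lambda:=L\ln B,\qquad D/\Lambda\to\delta\in(0,\infty).
$$

Thus $L=o(\Lambda)$. Inequalities are asserted for all sufficiently large problems, and "whp" means with probability tending to one.

The learner observes a noisy copy of $\mu_i$ for each arm it plays. Given $\mu$, the noise terms are independent across arms, objectives and rounds. Each is centered and sub-Gaussian with known variance proxy $v$, where $1\le v\le B^{o(1)}$. Its law depends only on the corresponding mean.

**Definition 2 (Regular action set).** $\mathcal A$ is *regular* if the following hold for a constant $C_0$.

1. For each integer $1\le d\le B$, there are at least $B/(4d)$ disjoint sets of arms, called *blocks of order $d$*. Each is a union of at most $d$ actions and contains at least $(d/C_0)^L$ actions.
2. For each action $a$ and arm $i$, there is an action $a^i\ni i$ with $|a\setminus a^i|\le2$. We fix these choices in advance.

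We assume regularity throughout and verify it for the applications in Section 7. Note that

$$
\binom Nk\le \frac{B^kL^k}{k!}\le e^LB^k. \tag{1}
$$

Together with regularity, this gives $\ln|\mathcal A|=(1+o(1))\Lambda$.

**Definition 3 (Score).** Let $\psi(u)=-\ln\Pr(G>u)$ for a standard Gaussian $G$. The score of $x\in\mathbb R^D$ is $\Psi(x)=\sum_j\psi(x_j)$.

For a nonempty set $J$ of arms, put $Z_J=|J|^{-1/2}\sum_{i\in J}\mu_i$. This is a standard Gaussian vector, and $\Pr(Z_J\succ x)=e^{-\Psi(x)}$. Finally, define

$$
I(y)=y-\delta-\delta\ln(y/\delta),\qquad \kappa=I(1)=1-\delta+\delta\ln\delta .
$$

The function $I$ increases on $[\delta,\infty)$, and $0<\kappa<1$ when $\delta<1$.

**Remark.** Rewards in the unit cube are obtained by rescaling, which leaves the SPF unchanged. Whp all the numbers $\frac12+\mu_i^{(j)}/(4\sqrt{\ln ND})$ lie in $[0,1]$. Bernoulli rewards with these means correspond to $v=4\ln(ND)$, which is $B^{o(1)}$ in the communication problem.

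## 4. The Subsample-and-Certify Algorithm

Let $\delta<1$. Algorithm 1 takes parameters $\kappa'\in(\kappa,1)$ and $y>1$ with $I(y)<\kappa'$. It keeps the sample mean $\hat\mu_i$ and the number $m_i$ of observations of each arm. The confidence radius is

$$
\mathrm{rad}_i=\sqrt{2v\ln(4NDBm_i^2)/m_i},
$$

with $\mathrm{rad}_i=\infty$ if $m_i=0$. An action $a$ is *certified* if, for every $b\ne a$, some objective $j$ satisfies $\hat\mu_a^{(j)}-\hat\mu_b^{(j)}>\sum_{i\in a\triangle b}\mathrm{rad}_i$.

> **Algorithm 1: Subsample-and-Certify**
>
> 1. Take one block of order $d=\lceil B^{\kappa'}\rceil$. Play each of the at most $d$ actions that form it $\lceil v\ln B\rceil$ times.
> 2. Let $\mathcal F$ be the set of all actions inside the block. Draw an *anchor* $a_0$ uniformly from $\hat{\mathcal F}=\{a\in\mathcal F:\Psi(\hat\mu_a/\sqrt L)\ge y\Lambda\}$, or arbitrarily if this set is empty.
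> 3. In each later round $t$:
>    - If $t=n^2$ for an integer $n$, play $a_0^i$, where $i\equiv n\pmod N$.
>    - Otherwise, play a uniformly random certified action, or $a_0$ if there is none.

The anchor is chosen before most of its competitors have been observed. We will show that whp it lies in the SPF, together with all its modifications $a_0^i$. Only Step 1 then incurs regret.

## 5. Analysis of the Super Pareto Front

**Theorem 1.** The following hold whp.

(i) If $\delta<1$, then $|\mathcal O^*|=|\mathcal A|^{1-\kappa+o(1)}$.

(ii) If $\delta>1$, then $|\mathcal O^*|=(1-o(1))|\mathcal A|$.

(iii) If $\delta>2/\ln2$, then $\mathcal O^*=\mathcal A$. If $\delta<2/\ln2$, then $\mathcal O^*\ne\mathcal A$.

(iv) The fraction of supported actions is $o(1)$ if $\delta<4$, and $1-o(1)$ if $\delta>4$.

In particular, for $2/\ln2<\delta<4$ every learner has zero Pareto regret, although time-sharing improves on almost every action in all objectives.

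### 5.1 Preliminaries

We write $\gamma$ for standard Gaussian measure and use four classical results.

- **(G1) Concentration.** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. Each one-sided deviation of size $u$ from its mean has probability at most $e^{-u^2/2}$.
- **(G2) Hypercontractivity** (Nelson, 1973). If $X,X'$ are $\rho$-correlated standard Gaussian vectors and $s,s'>0$ satisfy $ss'\ge\rho^2$, then $\Pr(X\in\mathcal E,X'\in\mathcal H)\le\gamma(\mathcal E)^{1/(1+s)}\gamma(\mathcal H)^{1/(1+s')}$.
- **(G3) Sudakov's inequality.** The expected maximum of $q$ jointly Gaussian standard variables with pairwise correlations at most $1-\tau$ is at least $c_0\sqrt{\tau\ln q}$, for a universal $c_0>0$.
- **(G4) Gordon's inequality** (Gordon, 1988). For compact sets $\mathcal U,\mathcal W$ of unit vectors, $\mathbb E\min_{w\in\mathcal W}\max_{z\in\mathcal U}z^\top\mu w\ge\omega(\mathcal U)-\omega(\mathcal W)$. Here $\mu$ is a standard Gaussian matrix and $\omega(\mathcal U)=\mathbb E\max_{z\in\mathcal U}\langle g,z\rangle$ for a standard Gaussian vector $g$.

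By (G1), (1) and a union bound, whp

$$
\max_{a}\|Z_a\|\le C_*\sqrt\Lambda\quad\text{and}\quad\max_i\|\mu_i\|\le C_*\sqrt\Lambda,\qquad C_*:=\sqrt\delta+3. \tag{2}
$$

**Lemma 1.** The score is convex and increasing. The function $r=\sqrt{2\Psi}$ is 1-Lipschitz, and $r(\rho x)\ge\rho\,r(x)$ for $\rho\in[0,1]$. For fixed $y>\delta$,

$$
\gamma\{\Psi\ge y\Lambda\}=e^{-(I(y)+o(1))\Lambda}. \tag{3}
$$

*Proof.* Convexity is the log-concavity of the Gaussian tail. Let $m=\psi'(u)=\mathbb E[G\mid G>u]$, so that $m>\max(u,0)$. Jensen's inequality gives

$$
e^{m^2}\le\mathbb E[e^{mG}\mid G>u]\le e^{m^2/2+\psi(u)}.
$$

Hence $(\psi')^2\le2\psi$ and $\|\nabla r\|\le1$.

For $u>0$ we also get $u\psi'(u)\le2\psi(u)$, so $\psi(u)/u^2$ is nonincreasing. Thus $\psi(\rho u)\ge\rho^2\psi(u)$, and for $u\le0$ the same inequality follows from monotonicity. Finally, $\psi(G)$ is a standard exponential variable, so (3) is Cramér's theorem. ∎

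### 5.2 Actions of low score are dominated

Let $\mathcal F$ be a family of $\ell$-sets in a ground set of at most $\beta\ell$ arms, and put $\lambda=\ell\ln\beta$. We call $\mathcal F$ *full* if $\beta\to\infty$ and $\ln|\mathcal F|\ge(1-o(1))\lambda$. Inequality (1) applies with $(\ell,\beta)$ in place of $(L,B)$.

A full family approaches any target set about as often as independent points would enter it.

**Lemma 2.** Let $\mathcal F$ be full and fix $\eta>0$. Let $\mathcal E$ be a Borel set, in any dimension, with $V:=\gamma(\mathcal E)\ge e^{-\lambda}$. With probability at least $1-e^{-\eta^2\lambda/8}$, at least $V|\mathcal F|/4$ members $b$ satisfy $\operatorname{dist}(Z_b,\mathcal E)\le\eta\sqrt\lambda$. This holds uniformly in $\mathcal E$.

*Proof.* The case $V=1$ is trivial, so write $V=e^{-\alpha^2}$ with $\alpha>0$. For $J\subseteq b$ of size $k\ge1$, the vectors $Z_J$ and $Z_b$ have correlation $\rho=\sqrt{k/\ell}$. Define

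$$
p_k(u)=\Pr(Z_b\in\mathcal E\mid Z_J=u),\qquad h_k=e^{(\rho\alpha+\sqrt{2\ell})^2},\qquad \mathcal H_k=\{p_k>Vh_k\}.
$$

Markov's inequality gives $\gamma(\mathcal H_k)\le1/h_k$. Applying (G2) with $s'=\rho\alpha/\sqrt{2\ell}$ and $s=\rho^2/s'$,

$$
\Pr(Z_J\in\mathcal H_k\mid Z_b\in\mathcal E)\le\exp\Big(\alpha^2s-\frac{(\rho\alpha+\sqrt{2\ell})^2}{1+s'}\Big)=e^{-2\ell}.
$$

Let $Y_b$ indicate that $Z_b\in\mathcal E$ and that $Z_J\notin\mathcal H_{|J|}$ for every nonempty $J\subseteq b$. Then $\mathbb EY_b\ge V(1-2^\ell e^{-2\ell})\ge V/2$.

Suppose $b\cap b'=J$ has size $k\ge1$. Conditioning on the arms of $b$,

$$
\mathbb E[Y_bY_{b'}]\le\mathbb E[Y_b\,p_k(Z_J)]\le V^2h_k\le V^2\beta^ke^{o(\lambda)},
$$

where we used $\alpha^2\le\lambda$ and $\ell=o(\lambda)$. The final bound also holds for $k=0$. For each $b$ and $J$ there are at most $e^\ell\beta^{\ell-k}$ such sets $b'$. Hence $S=\sum_bY_b$ satisfies

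$$
\mathbb ES^2\le|\mathcal F|V^2(2e\beta)^\ell e^{o(\lambda)}\le(\mathbb ES)^2e^{o(\lambda)}.
$$

By the Paley–Zygmund inequality, $S\ge V|\mathcal F|/4$ with probability at least $e^{-o(\lambda)}$.

Let $\xi$ be the $\lceil V|\mathcal F|/4\rceil$-th smallest of the distances $\operatorname{dist}(Z_b,\mathcal E)$. It is a 1-Lipschitz function of $\mu$, and $\Pr(\xi=0)\ge e^{-o(\lambda)}$. The lower tail in (G1) forces $\mathbb E\xi=o(\sqrt\lambda)$. The upper tail then proves the claim. ∎

To turn closeness into exact domination, we impose the objectives one at a time. The next lemma bounds the loss at each step.

**Lemma 3.** For each $\tau\in(0,1)$ there are $\theta>0$ and $C_1\ge1$ with the following property. Take $n\ge0$ jointly Gaussian standard variables with pairwise correlations at most $1-\tau$. Let $n'$ of them exceed $z$, and put $W=(1+n)/(1+n')$. Then $\mathbb EW^\theta\le C_1e^{z_+^2}$. Moreover, $\mathbb EW^\theta\to1$ as $z\to-\infty$, uniformly over all such families.

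*Proof.* We may assume $n\ge1$. Then $1\le W\le1+n$ and $n'/n\le1/W$. Let $4\le u<1+n$ and $q=\lfloor u/2\rfloor$. On the event $W>u$, a uniformly random $q$-subset contains no variable above $z$ with probability at least $1/2$.

For a fixed $q$-subset with expected maximum $m$, (G1) bounds the probability that its maximum is at most $z$ by $e^{-(m-z)_+^2/2}\le e^{z_+^2/2-m^2/4}$. Using (G3),

$$
\Pr(W>u)\le2e^{z_+^2/2}\lfloor u/2\rfloor^{-c_0^2\tau/4}.
$$

With $\theta=c_0^2\tau/16$, integration gives $\mathbb EW^{2\theta}\le C_1e^{z_+^2}$, which implies the first claim.

For $z\le0$, let $p=\Pr(G\le z)$. Markov's inequality gives $\Pr(1-n'/n>\sqrt p)\le\sqrt p$. By Cauchy–Schwarz, $\mathbb EW^\theta\le(1-\sqrt p)^{-\theta}+(C_1\sqrt p)^{1/2}$, which tends to 1. ∎

**Lemma 4.** For each $\epsilon\in(0,1)$ and $C>0$ there is $c>0$ with the following property. If $\mathcal F$ is full, $D\le C\lambda$, $\|x\|\le C\sqrt\lambda$ and $\Psi(x)\le(1-\epsilon)\lambda$, then, uniformly in $x$,

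$$
\Pr(\text{no }b\in\mathcal F\text{ has }Z_b\succ x)\le e^{-c\lambda}.
$$

*Proof.* We choose constants, depending only on $\epsilon$ and $C$, in the following order.

- Put $\tau=\epsilon/8$, and take $\theta$ and $C_1$ from Lemma 3.
- Take $z_0\ge1$ so large that $\mathbb EW^\theta\le e^{\theta\epsilon/(32C)}$ at $z=1-z_0$.
- Take $\sigma>0$ so small that $x'=(x+z_0\sigma\mathbf 1)/\sqrt{1-\sigma^2}$ has $\Psi(x')\le(1-\epsilon/2)\lambda$. This is possible because $r$ is 1-Lipschitz.
- Take $\zeta>0$ so small that $\binom{D+\lfloor\zeta\lambda\rfloor}{D}\le e^{\epsilon\lambda/8}$ and $(eC_1)^\zeta\le e^{\theta\epsilon/32}$.

Write $\mu=\sqrt{1-\sigma^2}\,\mu'+\sigma\mu''$ with independent standard Gaussian matrices $\mu',\mu''$, and define $Z'_b,Z''_b$ accordingly.

*First exposure.* Apply Lemma 2 to $\mu'$ and the orthant above $x'$. Except with probability $e^{-\sigma^2\zeta\lambda/8}$, at least $e^{(\epsilon/2-o(1))\lambda}$ members satisfy $\|(x'-Z_b')_+\|^2\le\sigma^2\zeta\lambda$. Assign to each of them the pattern

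$$
k_j=\big\lfloor(x_j'-Z'_{b,j})_+/\sigma\big\rfloor,\qquad j=1,\dots,D.
$$

Since $\sum_jk_j\le\sum_jk_j^2\le\zeta\lambda$, there are at most $e^{\epsilon\lambda/8}$ patterns. Keep the members with the most common pattern.

By (1), each $b$ has at most $(2e)^\ell\beta^{\tau\ell}=e^{(\epsilon/8+o(1))\lambda}$ members $b'$ with $|b\setminus b'|<\tau\ell$. Greedy selection therefore leaves a family $\mathcal S_0$ of size at least $e^{\epsilon\lambda/8}$, with one common pattern and pairwise overlaps at most $(1-\tau)\ell$.

*Second exposure.* Condition on $\mu'$, and reveal $\mu''$ one objective at a time. Let

$$
\mathcal S_j=\{b\in\mathcal S_{j-1}:Z''_{b,j}>k_j+1-z_0\},\qquad W_j=\frac{1+|\mathcal S_{j-1}|}{1+|\mathcal S_j|}.
$$

Every $b\in\mathcal S_D$ has $Z_b\succ x$, because

$$
Z_{b,j}>x_j+z_0\sigma-\sigma(k_j+1)+\sigma(k_j+1-z_0)=x_j.
$$

Objective $j$ of $\mu''$ is independent of $\mathcal S_{j-1}$. Applying Lemma 3 successively,

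$$
\mathbb E\prod_jW_j^\theta\le e^{\theta\epsilon D/(32C)}\prod_{j:k_j\ge1}C_1e^{k_j^2}\le e^{\theta\epsilon\lambda/16}.
$$

If $\mathcal S_D$ is empty, then $\prod_jW_j=1+|\mathcal S_0|\ge e^{\epsilon\lambda/8}$. By Markov's inequality, this has probability at most $e^{-\theta\epsilon\lambda/16}$. ∎

**Lemma 5.** Fix $\epsilon\in(0,1)$ and $C>0$. Whp, for every $x$ with $\|x\|\le C\sqrt\Lambda$ and $\Psi(x)\le(1-\epsilon)\Lambda$, some action $b$ has $Z_b\succ x$.

*Proof.* Round $x$ upward to the grid $h\mathbb Z^D$. For a small constant $h$, the result has score at most $(1-\epsilon/2)\Lambda$ and norm at most $(C+1)\sqrt\Lambda$. Since $\sum_{n\in\mathbb Z^D}e^{-\|n\|^2}\le2^D$, there are at most $e^{C_2\Lambda}$ such grid points, for a constant $C_2$.

For a constant $R$, take $R$ disjoint blocks of order $\lfloor B/(4R)\rfloor$. The actions in each block form a full family with $(\ell,\beta)=(L,B)$, and the blocks are independent. By Lemma 4, a given grid point is undominated with probability at most $e^{-cR\Lambda}$, where $c$ does not depend on $R$. Choose $R>C_2/c$ and take a union bound. ∎

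### 5.3 Actions of high score are rarely dominated

**Lemma 6.** For each $\epsilon>0$ there is $c>0$ such that, for every action $a$,

$$
\Pr(a\notin\mathcal O^*\mid Z_a=x)\le e^{-c\Lambda}
$$

whenever $\Psi(x)\ge(1+\epsilon)\Lambda$ and $\|x\|\le C_*\sqrt\Lambda$.

*Proof.* For $\rho\in[0,1]$, Lemma 1 gives

$$
r(\rho x)\ge\max\Big\{\rho\sqrt{2(1+\epsilon)\Lambda},\ \sqrt{2D\ln2}-\rho C_*\sqrt\Lambda\Big\}.
$$

Use the second term for small $\rho$ and the first otherwise. This yields a constant $c_1>0$ with $r(\rho x)\ge(\sqrt2\rho+3c_1)\sqrt\Lambda$ for all $\rho$.

Fix a nonempty $J\subseteq a$ and put $\rho^2=|J|/L$. Given $Z_a=x$, we have $Z_J=\rho x+\sqrt{1-\rho^2}\,g$ with $g$ standard Gaussian. Convexity of $\Psi$ and the variance bound in (G1) give $\mathbb E\,r(Z_J)\ge r(\rho x)-1$. Thus, except with probability $e^{-c_1^2\Lambda/2}$, we have $r(Z_J)\ge(\sqrt2\rho+c_1)\sqrt\Lambda$, and so

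$$
\Psi(Z_J)\ge|J|\ln B+c_1^2\Lambda/2.
$$

By (1), at most $e^LB^{|J|}$ actions $b$ have $a\setminus b=J$. Such an action dominates $a$ exactly when $Z_{b\setminus a}\succ Z_J$. Given the arms of $a$, this has probability $e^{-\Psi(Z_J)}$. Summing over $J$ bounds the probability in the lemma by $2^L(1+e^L)e^{-c_1^2\Lambda/2}$, and $L=o(\Lambda)$. ∎

For a family $\mathcal F$ of actions, let $\mathcal F(y)=\{a\in\mathcal F:\Psi(Z_a)\ge y\Lambda\}$.

**Lemma 7.** Let $\delta<1$, $\epsilon>0$ and $y\ge1+\epsilon$, and take $c$ from Lemma 6.

(a) If $\mathcal F\subseteq\mathcal A$ is full with $\lambda/\Lambda\to\kappa'>I(y)$, then whp $|\mathcal F(y)|\ge e^{(\kappa'-I(y)-o(1))\Lambda}$.

(b) In any deterministic list of $n$ actions, whp at most $n\,e^{-(I(y)+c-o(1))\Lambda}$ entries lie in $\mathcal A(y)\setminus\mathcal O^*$.

*Proof.* For (a), take $y'>y$ with $I(y')<\kappa'$, and apply Lemma 2 to $\{\Psi\ge y'\Lambda\}$. For small $\eta$, every point within $\eta\sqrt\lambda$ of this set has score at least $y\Lambda$. Use (3) and let $y'\downarrow y$. Part (b) follows from (2), (3), Lemma 6 and Markov's inequality. ∎

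### 5.4 Proof of Theorem 1

**(i)** Fix $y\in(\delta,1)$. By (2) and Lemma 5, whp $\mathcal O^*\subseteq\mathcal A(y)$. By (3) and Markov's inequality, whp this set has size at most $e^{(1-I(y)+o(1))\Lambda}$.

For $y>1$ with $I(y)<1$, Lemma 7 applied to $\mathcal A$ gives $|\mathcal O^*|\ge e^{(1-I(y)-o(1))\Lambda}$ whp. Let $y\to1$ in both bounds.

**(ii)** For each action, $\Psi(Z_a)/\Lambda\to\delta>1$ in probability. By (2) and Lemma 6, $\Pr(a\notin\mathcal O^*)\to0$ uniformly in $a$. Markov's inequality finishes the proof.

**(iii)** One given action dominates another with probability $2^{-D}$. If $\delta>2/\ln2$, then $|\mathcal A|^22^{-D}\to0$.

If $\delta<2/\ln2$, take two disjoint blocks of order $\lfloor B/8\rfloor$ and negate the means in the first. The unions $a\cup b$, with one action from each block, form a full family with $(\ell,\beta)=(2L,B/2)$. Here $\lambda=(2+o(1))\Lambda$, so $\Psi(0)=D\ln2\le(1-\epsilon)\lambda$ for some $\epsilon>0$. Lemma 4 at $x=0$ gives a pair with $\mu_b-\mu_a\succ0$.

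**(iv)** Fix $a$ and identify actions with their indicator vectors. Let $\mathcal U$ be the set of unit vectors in the cone generated by $\{b-a:b\in\mathcal A\}$. Let $\mathcal W$ be the set of nonnegative unit vectors in $\mathbb R^D$. Then $\omega(\mathcal W)=(1+o(1))\sqrt{D/2}$. We claim that

$$
\omega(\mathcal U)=(1+o(1))\sqrt{2\Lambda}. \tag{4}
$$

Each $z\in\mathcal U$ has coordinate sum zero and is nonnegative outside $a$. With $u=\sqrt{2\ln B}$,

$$
\langle g,z\rangle=\langle g-u\mathbf 1,z\rangle\le\Big(\sum_{i\in a}(g_i-u)^2+\sum_{i\notin a}(g_i-u)_+^2\Big)^{1/2}.
$$Since $\mathbb E(G-u)_+^2\le e^{-u^2/2}=1/B$, we obtain $\omega(\mathcal U)\le\sqrt{2\Lambda+2L}$.

For the lower bound, take $R$ disjoint blocks as in Lemma 5. By Lemma 2 in dimension one, whp each contains an action $b$ with $\langle g,b\rangle\ge(1-o(1))\sqrt{2L\Lambda}$. Their average $\bar b$ satisfies $\|\bar b-a\|^2\le L(1+1/R)$, while $\langle g,a\rangle=o(\sqrt{L\Lambda})$ whp. By (G1), $\omega(\mathcal U)\ge(1-o(1))\sqrt{2\Lambda/(1+1/R)}$. Letting $R$ grow proves (4).

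If $\delta<4$, then (G4) and (G1) give $\min_w\max_zz^\top\mu w>0$ whp, so $a$ is unsupported. If $\delta>4$, exchange the two sets and negate $\mu$. The same results give $\max_z\min_wz^\top\mu w<0$ whp, so no mixture dominates $a$. Both estimates are uniform in $a$, and Markov's inequality gives the stated fractions. ∎

## 6. Regret Analysis

For $\delta>1$, repeating one random action has zero regret whp, by Theorem 1(ii). We now treat $\delta<1$.

**Theorem 2.** Let $\delta<1$ and $L\to\infty$.

(i) For each $\kappa'\in(\kappa,1)$, whp the run of Algorithm 1 is fair and

$$
\sup_T\mathrm{Reg}(T)\le\sqrt L\,B^{\kappa'+o(1)}.
$$

(ii) For each $\kappa''\in(0,\kappa)$ there is $c>0$ such that every learner satisfies, whp,

$$
\mathrm{Reg}(T)\ge c\sqrt L\,\min\{T,\lfloor B^{\kappa''}\rfloor\}\qquad\text{for all }T.
$$

This holds even if playing an arm reveals its mean exactly.

*Proof of (i).* A minimum of coordinates is at most their average. Hence (2) gives

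$$
\Delta_a\le\sqrt{L/D}\,\max_b\|Z_b-Z_a\|=O(\sqrt L).
$$

Step 1 lasts at most $B^{\kappa'+o(1)}$ rounds, so its regret is within the claimed bound. We show that whp no later round has positive regret.

*Estimation error.* After Step 1, put $\hat Z_a=\hat\mu_a/\sqrt L$ for $a\in\mathcal F$. Given $\mu$, the coordinates of $\hat Z_a-Z_a$ are independent and sub-Gaussian with variance proxy $1/\ln B$. Therefore $\mathbb E\exp(\frac14\ln B\,\|\hat Z_a-Z_a\|^2)\le2^{D/2}$. A union bound gives, whp,

$$
\max_{a\in\mathcal F}\|\hat Z_a-Z_a\|^2\le\frac{4(D+2\Lambda)}{\ln B}=o(\Lambda). \tag{5}
$$

By (2), we also have $\|Z_{a^i}-Z_a\|\le4C_*\sqrt{\Lambda/L}=o(\sqrt\Lambda)$ for all $a$ and $i$.

*The anchor.* Put $\epsilon=(y-1)/2$ and take $c$ from Lemma 6. Choose $1+\epsilon<y_-<y<y_+$ with $I(y_+)<\kappa'$ and $I(y_+)-I(y_-)<c/2$. Since $r$ is 1-Lipschitz, the preceding bounds imply that

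- $\mathcal F(y_+)\subseteq\hat{\mathcal F}$;
- if $a\in\hat{\mathcal F}$, then $a,a^1,\dots,a^N$ all lie in $\mathcal A(y_-)$.

The family $\mathcal F$ is full with $(\ell,\beta)=(L,d)$. Lemma 7(a) gives $|\hat{\mathcal F}|\ge e^{(\kappa'-I(y_+)-o(1))\Lambda}$.

Apply Lemma 7(b), with $y_-$, to the list of all $a,a^1,\dots,a^N$ for $a\in\mathcal F$. Its length is $e^{(\kappa'+o(1))\Lambda}$, because $L\to\infty$ implies $\ln N=o(\Lambda)$. Thus the fraction of $a\in\hat{\mathcal F}$ for which one of these actions is dominated is at most

$$
e^{(I(y_+)-I(y_-)-c+o(1))\Lambda}\to0.
$$

So whp $a_0$ and all the $a_0^i$ belong to $\mathcal O^*$.

*Certification and fairness.* By a union bound over arms, objectives and sample sizes, all confidence radii are valid at all times with probability at least $1-1/B$. On this event every certified action is in $\mathcal O^*$. Step 3 therefore has no regret.

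Every arm is observed infinitely often, so the radii tend to zero. Almost surely, no two actions tie in any objective, so an action of $\mathcal O^*$ strictly beats each competitor in some objective. The certified set therefore eventually equals $\mathcal O^*$. The squares have density zero, and the strong law of large numbers gives fairness.

*Proof of (ii).* Let $T_0=\lfloor B^{\kappa''}\rfloor$. List the mean vectors of the arms in the order in which they are first played. The learner has no information about unplayed arms, so these vectors are independent standard Gaussians. At most $LT_0$ of them appear by round $T_0$. Pad the list to that length with independent copies.

Each action played by then corresponds to an $L$-subset of this list. The number of such subsets is at most

$$
(eT_0)^L\le e^{(\kappa''+o(1))\Lambda}.
$$

Choose $y\in(\delta,1)$ with $I(y)>\kappa''$. By (3) and a union bound, whp $\Psi(Z_{a(t)})<y\Lambda$ for all $t\le T_0$.

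For a small constant $c>0$, Lemma 1 then gives $\Psi(Z_{a(t)}+c\mathbf 1)\le\frac{1+y}2\Lambda$. By (2) and Lemma 5, whp each of these shifted vectors is dominated by some $Z_b$. Hence $\Delta_{a(t)}\ge c\sqrt L$ in every round $t\le T_0$. ∎

Step 2 searches exponentially many actions. If fairness is not required, one linear optimization still gives an exponent below 1.

**Corollary 1.** Let $\delta<1$, let $\nu>0$ solve $\mathbb E\psi(G+\nu)=1/\delta$, and put $\bar\kappa=\delta\nu^2/2$. Then $\bar\kappa<1$. Run Step 1 with $\kappa'\in(\bar\kappa,1)$, and then repeat the action of $\mathcal F$ that maximizes $\sum_j\hat\mu_a^{(j)}$. Whp the total regret is at most $\sqrt L\,B^{\kappa'+o(1)}$.

*Proof.* The first claim follows from $1/\delta\ge\psi(\nu)>\nu^2/2$. Let $\bar Z_a$ be the average coordinate of $Z_a$, and put $\nu'=\sqrt{2\kappa'/\delta}>\nu$. For any fixed $\eta>0$, Lemma 2 in dimension one and (5) show that whp the selected action has $\bar Z_a\ge\nu'-\eta$.

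For a fixed action, given $\bar Z_a=u\ge(\nu+\nu')/2$, the vector $Z_a$ is distributed as $u\mathbf 1+g-\bar g\mathbf 1$. The conditional mean of $r(Z_a)$ is therefore at least $\sqrt{2D\,\mathbb E\psi(G+u)}-2$. By (G1), $\Psi(Z_a)\ge(1+\epsilon)\Lambda$ except with probability $e^{-c\Lambda}$, where $\epsilon,c>0$ do not depend on $\eta$.

Apply Lemma 6, decreasing $c$ if necessary. The expected number of dominated $a\in\mathcal F$ with $\bar Z_a\ge\nu'-\eta$ and $\|Z_a\|\le C_*\sqrt\Lambda$ is at most

$$
\exp\big((\kappa'-\delta(\nu'-\eta)^2/2-c+o(1))\Lambda\big).
$$

This tends to zero for small $\eta$, so whp the selected action lies in $\mathcal O^*$. ∎

## 7. Applications

We use two action sets of Öner et al. (2018), with means drawn as in Section 3.

### 7.1 Multi-User Communication

An action gives each of $M$ users a different channel out of $Q\ge M$, together with one of $H$ rates. Here $L=M$ and $B=QH$.

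**Corollary 2.** As $M\to\infty$, Theorems 1 and 2 hold with $\Lambda=M\ln(QH)$. For $\delta<1$, the optimal total regret is $\sqrt M\,(QH)^{\kappa+o(1)}$ whp.

*Proof.* We verify regularity. Any arm can be inserted into an action by moving its user and, if necessary, giving that user's old channel to the displaced user. This proves condition 2.

Given $d$, put $d_1=\min(d,Q)$ and $d_2=\lfloor d/d_1\rfloor$, so that $d/2\le d_1d_2\le d$. The *offset* of an arm is its channel index minus its user index, modulo $Q$. A block consists of the arms with offset in an interval of length $d_1$ and rate in a set of size $d_2$. There are $\lfloor Q/d_1\rfloor\lfloor H/d_2\rfloor\ge B/(4d)$ disjoint blocks. Each is a union of $d_1d_2$ actions with constant offset and rate.

To count the actions in a block, put $n=\lceil d_1/2\rceil$ and shift the channels so that all offsets of absolute value below $n$ are allowed.

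- If $M\le n$, the first $n$ channels give at least $(n/e)^M$ matchings.
- If $M>n$, split the users into consecutive groups of sizes between $n/3$ and $n$. Permuting the corresponding channels within each group gives at least $(n/(3e))^M$ matchings.

Including the rates, the block contains at least $(d/(12e))^M$ actions. ∎

### 7.2 Recommender System

An action is any bundle of $K$ out of $N$ items, and the objectives are additive.

**Corollary 3.** If $K\to\infty$ and $K=o(N)$, Theorems 1 and 2 hold with $\Lambda=K\ln(N/K)$. For $\delta<1$, the optimal total regret is $\sqrt K\,(N/K)^{\kappa+o(1)}$ whp.

*Proof.* Use disjoint groups of $dK$ items as blocks. Each contains $\binom{dK}K\ge d^K$ bundles. Any item can be inserted by one exchange. ∎

## 8. Numerical Values

The table evaluates the exponents of Theorems 1 and 2. These are limiting values, and we report no simulations.

| $\delta$ | 0.10 | 0.25 | 0.50 | 0.75 |
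|---|---|---|---|---|
| Front exponent $1-\kappa$ | 0.330 | 0.597 | 0.847 | 0.966 |
| Regret exponent $\kappa$ | 0.670 | 0.403 | 0.153 | 0.034 |

For example, with $M$ users, $M$ channels and one rate, observing every arm takes $M$ rounds. With $D\sim\frac12M\ln M$ objectives, about $M^{0.153}$ rounds are necessary and sufficient to reach the front.

## 9. Conclusion

We determined the size of the SPF, three thresholds in the number of objectives, and the optimal regret exponent for COMO-MAB with many objectives. Fairness does not change that exponent.

The guarantees hold with high probability for independent Gaussian means, rather than for every instance. Algorithm 1 uses exponential computation, and we give no rate for its convergence to fairness. Other priors, the case $L=\Theta(N)$, and the attainability of $\kappa$ in polynomial time remain open.
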